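# The Hardest Change to Locate: Sharp Lower Bounds for the Exponential Moment of the CUSUM Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a change between two distributions at total variation distance $D\in(0,1)$, Baron and Malov bounded the exponential moment of the log-likelihood-ratio CUSUM process by $1+nD$. We ask how small this moment can be, or equivalently, which change of size $D$ is the hardest to locate exactly under a uniform prior. For every sample size, the answer is the change between the Bernoulli distributions with parameters $(1\mp D)/2$. The smallest maximum likelihood estimator equals the true change-point with probability at least $2D^2/(1+D)$, and this constant is optimal. For independent observations whose distributions vary with time, we prove a sharp additive lower bound and determine the exponential moment within a factor $e$. We also find the exact minimum of the total variation distance between the $n$-th powers of two distributions at distance $D$. Applications include false alarm thresholds and waiting times in critically loaded queues.

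## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations whose distribution switches from $F$ to $G$ after an unknown time $\nu\in\{0,\dots,n\}$. With $f$ and $g$ denoting the densities, the associated cumulative-sum (CUSUM) process is
$$
W_0=0,\qquad W_i=\max\{W_{i-1}+Y_i,\,0\},\qquad Y_i=\log\frac{g(X_i)}{f(X_i)}. \tag{1.1}
$$
The recursion goes back to Lindley [9] in queuing theory and to Page [13] in change-point detection.

Baron and Malov [3] studied the exponential moment $M_n=\mathbb E_Fe^{W_n}$, which controls false alarms through Doob's inequality. They showed that it grows linearly and that
$$
M_n\le 1+nD, \tag{1.2}
$$
where $D$ is the total variation distance between $F$ and $G$.

The same moment has a meaning in estimation. The ratio $M_n/(n+1)$ is the best probability of finding a uniformly distributed $\nu$ exactly. Its limit $L$, the slope of $M_n$, is Lorden's $L$-number [10]. It occurs in Hinkley's [5] limiting distribution of the maximum likelihood estimator and in the minimax theorem of Hu and Rukhin [6].

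The classical series for $L$ and the Bhattacharyya inequality give $L\ge 1-\sqrt{1-D^2}$, which is about $D^2/2$ for small $D$. Recently, Yadav, Cadir, Shkel and Gastpar [17] obtained finite-sample guarantees for the estimator in terms of the Chernoff information $I$. At zero tolerance, their formula gives the success probability $(1-e^{-I})^2$, which can be of order $D^4$.

Here we ask for the other end of the range in (1.2). *Given $D$ and $n$, which pair $(F,G)$ minimizes $M_n$?* We have not found this question in the literature. For $0<D<1$, we show that the pair
$$
F^\circ=\text{Bernoulli}\Big(\frac{1-D}2\Big),\qquad G^\circ=\text{Bernoulli}\Big(\frac{1+D}2\Big) \tag{1.3}
$$
is a minimizer for all $n$ simultaneously. For $n\ge2$ it is the only one, up to reduction to the likelihood ratio. The slope satisfies the sharp Pinsker-type inequality
$$
L\ge \frac{2D^2}{1+D}, \tag{1.4}
$$
which improves the Bhattacharyya bound by a factor tending to four as $D\to0$.

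Inequality (1.4) extends to independent observations whose distributions $F_i,G_i$ depend on time, where Spitzer's identity is unavailable. We prove that
$$
1+\frac12\sum_{i=1}^nK_i\ \le\ M_n\ \le\ \frac e2\Big(1+\sum_{i=1}^nK_i\Big),\qquad K_i=\int\frac{(f_i-g_i)^2}{\max\{f_i,g_i\}}\,d\mu. \tag{1.5}
$$
The quantity $K_i$ is the symmetrization of Marton's divergence $\int((1-g_i/f_i)^+)^2f_i\,d\mu$ [11]. The lower bound comes from following the larger of two independent copies of the CUSUM process.

The pair (1.3) is known to minimize symmetric $f$-divergences and the Chernoff information at a given $D$; see Sason [14] and the references there. This does not settle our question. The moment $M_n$ depends on the distances $d_k$ between $F^{\otimes k}$ and $G^{\otimes k}$ for all $k\le n$, and (1.3) already fails to minimize $d_3$.

For the distances $d_k$, Kontorovich [7] and Avital, Kontorovich, Vershynin and Zou [2] give estimates up to universal constants. Lin, Khetan, Fanti and Oh [8] reduce the minimization of $d_k$ to Bernoulli pairs and evaluate the remaining minimum numerically. We identify the minimizing pair for every $k$. The linearized problem, $D\to0$, concerns mean absolute deviations of sample means and was solved by Mattner [12], also by a reduction to binomial distributions.

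Section 2 collects the classical identities that we need. Inequalities (1.4) and (1.5) are proved in Section 3. Product measures are treated in Section 4, and the least favorable pair for every sample size in Section 5. Section 6 contains applications, and the Appendix proves a comparison lemma for beta integrals.

## 2. Exponential moments and exact location of a change-point

This section connects the exponential moment with estimation and computes it for the pair (1.3).

Under $\mathbb P_\nu$, the observations are independent, with $X_i\sim F_i$ for $i\le\nu$ and $X_i\sim G_i$ for $i>\nu$. Let $f_i,g_i$ be densities with respect to a $\sigma$-finite measure $\mu$, and put
$$
\ell_\nu=\prod_{i\le\nu}f_i(x_i)\prod_{i>\nu}g_i(x_i),\qquad M_n=\int\max_{0\le\nu\le n}\ell_\nu\,d\mu^{\otimes n},\qquad M_0=1. \tag{2.1}
$$
Thus $M_n$ is the Shtarkov sum [15] of the model. We write $\mathbb P_F=\mathbb P_n$ for the law with no change, and define $W_i$ by (1.1) with $f_i,g_i$ in place of $f,g$.

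If $G_i\ll F_i$ for all $i$, then $e^{W_n}=\max_\nu\ell_\nu/\ell_n$ and $M_n=\mathbb E_Fe^{W_n}$. Definition (2.1) also covers pairs with singular parts. Let $D_i=\frac12\int|f_i-g_i|\,d\mu$, and define $K_i$ by (1.5), with $0/0=0$.

In the *homogeneous case*, $F_i=F$ and $G_i=G$ for all $i$. We then write $D$ and $K$ without indices and always assume $0<D<1$. As above, $d_k$ is the total variation distance between $F^{\otimes k}$ and $G^{\otimes k}$.

Replacing $f_i,g_i$ by $(1-\varepsilon)f_i+\varepsilon g_i$ and $(1-\varepsilon)g_i+\varepsilon f_i$ makes every $Y_i$ bounded. By dominated convergence, $M_n$, $K_i$ and $d_k$ tend to their original values as $\varepsilon\to0$. We may therefore assume bounded $Y_i$ when proving (1.5) and identity (2.2) below.

**Lemma 2.1 (Classical identities).** *Let $\hat\nu$ be the smallest maximizer of $\ell_\nu$.*

*(i) Every estimator $\tilde\nu$ satisfies $\sum_{\nu=0}^n\mathbb P_\nu(\tilde\nu=\nu)\le M_n$, with equality for $\hat\nu$.*

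*(ii) In the homogeneous case, for $|t|<1$,*
$$
\sum_{n\ge0}M_nt^n=\frac1{1-t}\exp\Big(\sum_{k\ge1}\frac{d_k}k\,t^k\Big). \tag{2.2}
$$

*(iii) In the homogeneous case, $M_n/n\to L=\exp\big(-\sum_{k\ge1}(1-d_k)/k\big)$. Moreover, $\mathbb P_\nu(\hat\nu=\nu)\ge L$ for all $n$ and $\nu$.*

*Proof.* (i) The sum equals $\int\ell_{\tilde\nu}\,d\mu^{\otimes n}$.

(ii) Let $S_k=Y_1+\dots+Y_k$. Spitzer's identity [16], in the form used in [3], is the equality of power series
$$
\sum_{n\ge0}t^n\,\mathbb E_Fe^{W_n}=\exp\Big(\sum_{k\ge1}\frac{t^k}k\,\mathbb E_Fe^{S_k^+}\Big).
$$
Here $\mathbb E_Fe^{S_k^+}=\int\max\{f^{\otimes k},g^{\otimes k}\}\,d\mu^{\otimes k}=1+d_k$.

(iii) Under $\mathbb P_\nu$, the event $\{\hat\nu=\nu\}$ is the intersection of the independent events
$$
\Big\{\prod_{i=j+1}^\nu\frac gf(X_i)<1\text{ for all }j<\nu\Big\},\qquad \Big\{\prod_{i=\nu+1}^j\frac fg(X_i)\le1\text{ for all }j>\nu\Big\}.
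$$
Their probabilities have the form $u_\nu$ and $v_{n-\nu}$, where $(u_k)$ and $(v_k)$ are nonincreasing sequences. Hence $\mathbb P_\nu(\hat\nu=\nu)\ge u_\infty v_\infty$, and $M_n/n\to u_\infty v_\infty$ by (i). Multiplying (2.2) by $(1-t)^2$ and letting $t\uparrow1$ gives $u_\infty v_\infty=L$. ∎

Call $(F,G)$ a *symmetric binary pair* if $|\log(g/f)|$ equals a finite constant $(F+G)$-almost everywhere. The constant is then $\log\frac{1+D}{1-D}$, and the indicator of $\{g>f\}$ is a sufficient statistic with the distributions (1.3). Quantities computed for such a pair are marked by a circle.

**Lemma 2.2.** *For $0<D<1$,*
$$
M_n^\circ=1+nD-\frac D{1+D}\sum_{r=1}^{\lfloor n/2\rfloor}\frac{n+1-2r}{2r-1}\binom{2r}r\Big(\frac{1-D^2}4\Big)^r,\qquad L^\circ=\frac{2D^2}{1+D}. \tag{2.3}
$$

*Proof.* Let $\tau$ be the first passage time to $+1$ of a simple random walk with upward probability $(1-D)/2$. The process $W$ moves on a lattice by single steps, so $W_{k-1}+Y_k<0$ is possible only when $W_{k-1}=0$. Therefore
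$$
M_k^\circ-M_{k-1}^\circ=\mathbb E_F(1-e^{W_{k-1}+Y_k})^+=D\,\mathbb P_F(W_{k-1}=0)=D\,\mathbb P(\tau\ge k),
$$
where the last step is time reversal. Summation gives
$$
M_n^\circ=1+D\,\mathbb E\min\{\tau,n\}. \tag{2.4}
$$
Now use the standard formulas
$$
\mathbb P(\tau=2r-1)=\frac1{(1+D)(2r-1)}\binom{2r}r\Big(\frac{1-D^2}4\Big)^r,\qquad \mathbb P(\tau=\infty)=\frac{2D}{1+D}. \qquad ∎
$$

## 3. Additive bounds for the exponential moment of CUSUM

Homogeneity is not assumed in the two theorems of this section. In the proofs, the $Y_i$ are bounded and expectations refer to $\mathbb P_F$. Put $Z_i=e^{Y_i}$ and $U_i=e^{W_i}$, so that
$$
U_i=\max\{1,U_{i-1}Z_i\},\qquad \mathbb EZ_i=1,\qquad K_i=\mathbb E\,\kappa(Z_i),\qquad \kappa(z)=\frac{(1-z)^2}{\max\{1,z\}}.
$$

### 3.1. A lower bound from two independent copies

**Theorem 3.1 (Additive lower bound).** *For independent observations and arbitrary pairs $(F_i,G_i)$,*
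$$
M_n\ \ge\ 1+\frac12\sum_{i=1}^nK_i\ \ge\ 1+\sum_{i=1}^n\frac{2D_i^2}{1+D_i}. \tag{3.1}
$$

*Proof.* Let $(U_i')$ be an independent copy of $(U_i)$, and set
$$
V_i=\mathbb E\max\{U_i,U_i'\}=1+\int_1^\infty\big(2\,\mathbb P(U_i>u)-\mathbb P(U_i>u)^2\big)\,du.
$$
We claim that
$$
V_i\ge V_{i-1}+K_i. \tag{3.2}
$$

Write $Z=Z_i$ and $Q(v)=\mathbb P(U_{i-1}>v)$, so that $Q(v)=1$ for $v<1$. For $u\ge1$, independence gives $\mathbb P(U_i>u)=\mathbb E\,Q(u/Z)$. Since $\mathbb EZ=1$, the Cauchy–Schwarz inequality yields
$$
\mathbb P(U_i>u)^2\le\mathbb E\big[Q(u/Z)^2/Z\big].
$$
Substituting $u=Zv$, we obtain
$$
V_i\ \ge\ 1+\mathbb E\int_{1/Z}^\infty(2ZQ-Q^2)\,dv\ =\ V_{i-1}+\mathbb E\int_{1/Z}^1(2ZQ-Q^2)\,dv,
$$
where the last integral is oriented.

If $Z\ge1$, then $Q=1$ on the range of integration, and the integral equals
$$
(2Z-1)(1-1/Z)=Z-1+\kappa(Z).
$$
If $Z<1$, the orientation is negative. Since $2ZQ-Q^2\le Z^2$, the integral is at least
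$$
-(1/Z-1)Z^2=Z-1+\kappa(Z).
$$
Taking expectations proves (3.2).

As $V_0=1$ and $\max\{U_n,U_n'\}\le U_n+U_n'-1$, we have $2M_n-1\ge V_n\ge1+\sum K_i$. This is the first inequality. For the second, Cauchy–Schwarz gives
$$
(2D_i)^2=\Big(\int|f_i-g_i|\,d\mu\Big)^2\le K_i\int\max\{f_i,g_i\}\,d\mu=K_i(1+D_i). \tag{3.3}
$$
∎

**Corollary 3.1 (Sharp bound for the slope).** *In the homogeneous case, $L\ge K/2\ge2D^2/(1+D)$. The equality $L=2D^2/(1+D)$ holds if and only if the pair is symmetric binary.*

*Proof.* Divide (3.1) by $n$ and let $n\to\infty$. Equality in (3.3) forces $|f-g|/\max\{f,g\}$ to be constant, which means that the pair is symmetric binary. The converse is Lemma 2.2. ∎

In particular, neither the factor $1/2$ nor the function $2D^2/(1+D)$ in (3.1) can be increased.

### 3.2. An upper bound of the same order

**Theorem 3.2 (Additive upper bound).** *For independent observations and arbitrary pairs $(F_i,G_i)$,*
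$$
M_n\le\frac e2\Big(1+\sum_{i=1}^nK_i\Big).
$$

*Proof.* Define
$$
\varphi(u)=\begin{cases}0,&0\le u\le1,\\ \log^2u,&1\le u\le e,\\ 2u/e-1,&u\ge e.\end{cases}
$$
This function is continuously differentiable and convex, with $\varphi''(u)=2(1-\log u)^+/u^2$ for $u>1$. In particular, $\varphi(u)\ge2u/e-1$ everywhere. Fix $u\ge1$. We show that
$$
R(z):=\kappa(z)-\varphi(uz)+\varphi(u)+u\varphi'(u)(z-1)\ge0,\qquad z\ge0. \tag{3.4}
$$
Note that $R(1)=R'(1)=0$.

For $z>1$, we have $(1-\log(uz))^+\le1/z$. Hence $R''(z)=2z^{-3}-2(1-\log(uz))^+z^{-2}\ge0$, and (3.4) follows.

For $z\le1/u$, direct substitution gives
$$
R(z)=\begin{cases}(1-z-\log u)^2,&u\le e,\\ z^2+2z(u/e-1),&u\ge e,\end{cases}
$$
and both expressions are nonnegative.

For $1/u<z<1$, the function $R''(z)=2-2(1-\log(uz))^+z^{-2}$ is nondecreasing. So $R$ is concave on $[1/u,z_0]$ and convex on $[z_0,1]$ for some $z_0\in[1/u,1]$. It is nonnegative on the second interval because $R(1)=R'(1)=0$. It is then nonnegative on the first, being so at both endpoints.

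Apply (3.4) with $u=U_{i-1}$ and $z=Z_i$. Since $\varphi(U_i)=\varphi(U_{i-1}Z_i)$, we get $\mathbb E\varphi(U_i)\le\mathbb E\varphi(U_{i-1})+K_i$. Thus $2M_n/e-1\le\mathbb E\varphi(U_n)\le\sum K_i$. ∎

## 4. Beta integrals and the distance between product measures

We return to the homogeneous case. In view of (2.2), an exact result for finite $n$ requires precise information on the distances $d_k$.

For $0<p<q<1$, set
$$
w=q-p,\qquad a=\frac12\log\frac qp,\qquad b=\frac12\log\frac{1-p}{1-q},\qquad \theta=\frac b{a+b}. \tag{4.1}
$$
Equivalently, $\theta$ is determined by
$$
p^\theta(1-p)^{1-\theta}=q^\theta(1-q)^{1-\theta}. \tag{4.2}
$$
For fixed $w$, the value of $\theta$ increases continuously from $0$ to $1$ as $p$ runs through $(0,1-w)$. Hence every $(\theta,w)\in(0,1)^2$ determines one interval $J(\theta,w)=[p,q]$. The centered interval corresponds to $\theta=1/2$.

Let $\Psi_n(\theta,w)$ be the probability of $J(\theta,w)$ under the Beta$(n\theta,\,n-n\theta)$ distribution. Let $\Psi_n^*(\theta,w)$ be its probability under Beta$(n\theta+1,\,n-n\theta+1)$. Both are invariant under $\theta\mapsto1-\theta$, and
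$$
\Psi_n(\tfrac12,w)=\sigma_n(w):=\frac{\int_0^w(1-x^2)^{n/2-1}dx}{\int_0^1(1-x^2)^{n/2-1}dx},\qquad \Psi_n^*(\tfrac12,w)=\sigma_{n+2}(w). \tag{4.3}
$$
The following comparison is proved in the Appendix.

**Lemma 4.1.** *Let $0<\theta,w<1$.*

*(i) If $n\ge2$, then $\Psi_n(\theta,w)\ge\sigma_n(w)$ and $\Psi_n^*(\theta,w)\ge\sigma_{n+2}(w)$.*

*(ii) If $n\ge4$, then $\Psi_n(\theta,w)$ is nonincreasing in $\theta\in(0,1/2]$.*

Now take $F=\text{Bernoulli}(p)$ and $G=\text{Bernoulli}(p+D)$, with $0\le p\le1-D$. Assign $\theta=0$ and $\theta=1$ to the two extreme values of $p$. For $0\le j\le n-1$, let
$$
\beta_{n,j}(x)=n\binom{n-1}jx^j(1-x)^{n-1-j}
$$
be the Beta$(j+1,n-j)$ density. The first part of the next lemma is a known representation; see Adell and Jodrá [1].

**Lemma 4.2.** *For this Bernoulli pair, the following hold.*

*(i) If $j\le n\theta\le j+1$ with $0\le j\le n-1$, then $d_n=\int_p^{p+D}\beta_{n,j}(x)\,dx$.*

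*(ii) If $\theta=j/n$ with $1\le j\le n-1$, then $d_{n-1}=d_n=\Psi_n(\theta,D)$ and $d_{n+1}=\Psi_n^*(\theta,D)$.*

*Proof.* (i) For $0<\theta<1$, a sample with $i$ successes has log-likelihood ratio $2(a+b)(i-n\theta)$. So the distance is attained on the event of at least $j+1$ successes. The derivative of the probability of this event with respect to the success parameter is $\beta_{n,j}$. The extreme cases follow by continuity.

(ii) We have $(n-1)\theta\in(j-1,j)$ and $(n+1)\theta\in(j,j+1)$, so (i) gives the formulas for $d_{n-1}$ and $d_{n+1}$. For $d_n$, part (i) applies with both $j$ and $j-1$, and
$$
\theta\beta_{n,j}+(1-\theta)\beta_{n,j-1}=\beta_{n-1,j-1}. \qquad ∎
$$

Taking $\theta=1/2$, we find
$$
d_k^\circ=\sigma_k(D),\qquad d_{k+1}^\circ=\sigma_{k+2}(D)\qquad\text{for even }k\ge2. \tag{4.4}
$$

Three elementary observations will be used here and in Section 5.

**(R1)** Replacing each observation by the indicator of $\{g>f\}$ produces a Bernoulli pair with the same $D$, and increases no $d_k$.

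**(R2)** Coordinatewise coupling gives $d_k\le1-(1-D)^k$ for every pair. Equality holds for the Bernoulli pairs with $\theta\in\{0,1\}$, so these may be ignored in minimization.

**(R3)** Suppose $\phi$ is continuous on $[0,1]$, and positive and log-concave on $(0,1)$. Then $\phi(p+D)/\phi(p)$ is nonincreasing. Hence $p\mapsto\int_p^{p+D}\phi$ is unimodal, and attains its minimum over any closed interval at an endpoint.

**Theorem 4.1 (Least distance between powers).** *Let $n\ge2$ and $0<D<1$. Over all pairs $(F,G)$ at total variation distance $D$,*
$$
\min d_n=\Psi_n\Big(\frac{\lfloor n/2\rfloor}n,\,D\Big)\ \ge\ \sigma_n(D).
$$
*The minimum is attained by the Bernoulli pair with $q=p+D$ and*
$$
p^{\lfloor n/2\rfloor}(1-p)^{\lceil n/2\rceil}=q^{\lfloor n/2\rfloor}(1-q)^{\lceil n/2\rceil}.
$$
*For even $n$, this is the pair (1.3), and the minimum equals $\sigma_n(D)$.*

*Proof.* By (R1), it suffices to consider Bernoulli pairs. By Lemma 4.2(i), (R3) and (R2), the minimum is attained at some $\theta=j/n$ with $1\le j\le n-1$. At that point $d_n=\Psi_n(j/n,D)$. By symmetry we may take $j\le n/2$, which leaves only $j=1$ if $n\le3$. For $n\ge4$, Lemma 4.1(ii) selects $j=\lfloor n/2\rfloor$. The comparison with $\sigma_n$ is Lemma 4.1(i). ∎

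**Remark 4.1.** For $n=3$ and $\theta=2/3$, equation (4.2) becomes $4(p+q)=3(p+q)^2+D^2$, and $d_3=q^2-p^2$. Therefore
$$
\min d_3=\frac D3\big(2+\sqrt{4-3D^2}\big)<\frac{3D-D^3}2=d_3^\circ.
$$
A term-by-term comparison in the exponent of (2.2) is thus impossible.

## 5. The least favorable pair for every sample size

An odd term in the exponent of (2.2) can fall below its value for the pair (1.3). We show that the preceding even term always makes up the loss.

**Lemma 5.1.** *For every pair at distance $D\in(0,1)$ and every $n\ge1$,*
$$
T_n:=\sum_{k=1}^n\frac{d_k-d_k^\circ}k\ge0.
$$

*Proof.* We have $d_1=d_1^\circ$, and $d_k\ge d_k^\circ$ for even $k$ by Theorem 4.1. Write $\sigma_k=\sigma_k(D)$. By (4.4), it suffices to prove that
$$
\frac{d_k}k+\frac{d_{k+1}}{k+1}\ \ge\ \frac{\sigma_k}k+\frac{\sigma_{k+2}}{k+1}\qquad\text{for even }k\ge2. \tag{5.1}
$$

By (R1), consider only Bernoulli pairs. Divide the range of $\theta$ at all multiples of $1/k$ and of $1/(k+1)$. On each resulting interval, Lemma 4.2(i) expresses the left side of (5.1) as
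$$
\int_p^{p+D}\Big(\frac{\beta_{k,j}(x)}k+\frac{\beta_{k+1,j'}(x)}{k+1}\Big)dx,\qquad j'\in\{j,j+1\}.
$$
The ratio $\beta_{k+1,j'}/\beta_{k,j}$ is a positive multiple of $1-x$ or of $x$. So the integrand is $\beta_{k,j}$ times a positive affine function, and is log-concave. By (R3) and (R2), it remains to check the interior division points.

If $\theta=j/k$, Lemmas 4.2(ii) and 4.1(i) give $d_k\ge\sigma_k$ and $d_{k+1}\ge\sigma_{k+2}$.

If $\theta=j/(k+1)$, the same lemmas give $d_k=d_{k+1}\ge\sigma_{k+1}$. Then (5.1) follows once we know that
$$
\sigma_{k+1}-\sigma_k\ \ge\ \sigma_{k+2}-\sigma_{k+1}\ \ge\ 0. \tag{5.2}
$$
Let $\xi_0,\xi_1,\dots$ be independent standard normal variables. By (4.3), $\sigma_m$ is the Beta$(1/2,m/2)$ distribution function at $D^2$. Hence
$$
\sigma_m=\mathbb E\,\omega(\xi_1^2+\dots+\xi_m^2),\qquad \omega(u)=\mathbb P\Big(\xi_0^2\le\frac{D^2u}{1-D^2}\Big).
$$
The function $\omega$ is increasing and concave, because the density of $\xi_0^2$ decreases. So the expected increment caused by one more independent square is nonnegative and nonincreasing in $m$. This is (5.2). ∎

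**Theorem 5.1 (The hardest change to locate).** *In the homogeneous case with $0<D<1$,*
$$
M_n\ge M_n^\circ\qquad\text{for every }n,
$$
*where $M_n^\circ$ is given by (2.3). For each $n\ge2$, equality holds if and only if $(F,G)$ is a symmetric binary pair. The possible values of $M_n$ at distance $D$ form exactly the interval $[M_n^\circ,\,1+nD]$.*

*Proof.* Let $H(t)=\sum_{k\ge1}d_kt^k/k$, and define $H^\circ$ in the same way. By (2.2),
$$
\sum_{n\ge0}(M_n-M_n^\circ)t^n=\frac{H(t)-H^\circ(t)}{1-t}\int_0^1e^{uH(t)+(1-u)H^\circ(t)}\,du.
$$
The first factor has the coefficients $T_n\ge0$. The second has strictly positive coefficients $c_0,c_1,\dots$, since all $d_k$ and $d_k^\circ$ are positive. Thus
$$
M_n-M_n^\circ=\sum_{k=1}^nT_kc_{n-k}\ge0.
$$

Suppose equality holds for some $n\ge2$. Then $T_2=0$, that is, $d_2=d_2^\circ=D$. Let $\mathcal X$ be the sample space, $\mathcal A=\{g>f\}$, $p=F(\mathcal A)$ and $q=G(\mathcal A)$. The set $\mathcal A\times\mathcal X$ attains the distance $d_2$. Hence $g(x)g(y)-f(x)f(y)$ is nonnegative almost everywhere on this set and nonpositive almost everywhere off it. By symmetry in $x$ and $y$,
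$$
g(x)g(y)=f(x)f(y)\qquad\text{almost everywhere on }\mathcal A\times\mathcal A^c.
$$
Integrating in both variables gives $q(1-q)=p(1-p)$, so $p+q=1$. Integrating in one variable at a time gives $g=(q/p)f$ on $\mathcal A$ and $g=(p/q)f$ on $\mathcal A^c$. The pair is therefore symmetric binary. The converse is immediate.

Finally, the bound (1.2) of [3] follows for arbitrary pairs from $\max_\nu\ell_\nu\le\ell_0+\sum_{\nu\ge1}(\ell_\nu-\ell_{\nu-1})^+$. For Bernoulli$(1-D)$ against Bernoulli$(1)$, we have $d_k=1-(1-D)^k$, and (2.2) gives $M_n=1+nD$. Intermediate values are attained because $M_n$ is continuous in the Bernoulli parameter $p$. ∎

**Remark 5.1.** Unlike Theorem 3.1, this result needs homogeneity. Let $(F_1,G_1)$ and $(F_2,G_2)$ be Bernoulli pairs with parameters $(1-D,1)$ and $(0,D)$. Then (2.1) gives $M_2=1+D+D^2$, which is less than $M_2^\circ=1+(3D+D^2)/2$.

## 6. Practical applications

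### 6.1. Estimation of a change-point

Lemma 2.1 and Corollary 3.1 give a guarantee that is uniform in the sample size and in the position of the change.

**Corollary 6.1.** *In the homogeneous case, the smallest maximum likelihood estimator satisfies*
$$
\mathbb P_\nu(\hat\nu=\nu)\ \ge\ \frac K2\ \ge\ \frac{2D^2}{1+D}\qquad\text{for all }n\text{ and all }0\le\nu\le n.
$$
*For a symmetric binary pair, no sequence of estimators guarantees a larger constant for all $n$ and $\nu$.*

For a fixed $n$ and a uniform prior, Theorem 5.1 shows that the worst-case Bayes probability of success is exactly $M_n^\circ/(n+1)$. For time-dependent distributions with all $D_i\ge D$, Theorem 3.1 shows that the bound $2D^2/(1+D)$ still holds on average over $\nu$.

For a shift of a normal mean by $\delta$ standard deviations,
$$
D=2\Phi(\delta/2)-1,\qquad K/2=\Phi(\delta/2)-2\Phi(-\delta/2)+e^{\delta^2}\Phi(-3\delta/2).
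$$
The table compares the slope $L$ with its three lower bounds and with the upper bound $D$.

| $\delta$ | $1-\sqrt{1-D^2}$ | $2D^2/(1+D)$ | $K/2$ | $L$ | $D$ |
|---|---|---|---|---|---|
| 0.5 | 0.020 | 0.065 | 0.087 | 0.093 | 0.197 |
| 1 | 0.076 | 0.212 | 0.256 | 0.280 | 0.383 |
| 2 | 0.269 | 0.554 | 0.598 | 0.641 | 0.683 |
| 3 | 0.501 | 0.804 | 0.827 | 0.857 | 0.866 |

### 6.2. False alarm thresholds

Suppose $G_i\ll F_i$ for all $i$. As in [3], $e^{W_t}$ is a submartingale, so $\mathbb P_F(\max_{t\le n}W_t\ge h)\le e^{-h}M_n$. In the homogeneous case, Baron and Malov deduce two thresholds of level $\alpha$,
$$
h_M=\log\frac{M_n}\alpha,\qquad h_D=\log\frac{1+nD}\alpha.
$$
The first requires their recursive algorithm, while the second is explicit. Theorem 5.1 gives the exact worst-case price of using the second:
$$
\max(h_D-h_M)=\log\frac{1+nD}{M_n^\circ}\ \longrightarrow\ \log\frac{1+D}{2D}\qquad(n\to\infty),
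$$
where the maximum is over pairs at distance $D$. This limit is unbounded as $D\to0$. Theorems 3.1 and 3.2 provide an explicit threshold whose price is always less than one.

**Corollary 6.2.** *For independent observations with $G_i\ll F_i$ and for $0<\alpha<1$, let*
$$
h_K=1+\log\frac{1+\sum_{i\le n}K_i}{2\alpha}.
$$
*Then $h_M\le h_K<h_M+1$. In particular, $\mathbb P_F(\max_{t\le n}W_t\ge h_K)\le\alpha$.*

For a normal shift with $\delta=0.1$, $n=10^4$ and $\alpha=0.05$, one has $h_D\approx8.99$ and $h_K\approx7.84$. The corollary compares $h_K$ with the Doob threshold $h_M$; the exact quantile of $\max_{t\le n}W_t$ may be lower than both.

### 6.3. Queues at critical load

In a single-server queue that starts empty, the waiting times obey the recursion (1.1), with $Y_i$ equal to a service time minus an interarrival time. At critical load, $\mathbb EY_i=0$. For a given $\mathbb E|Y_i|$, symmetric two-point increments then minimize the expected wait of every customer.

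**Corollary 6.3.** *If the increments $Y_i$ are i.i.d., integrable and centered, then*
$$
\mathbb EW_n\ \ge\ \frac{\mathbb E|Y_1|}2\sum_{k=0}^{n-1}2^{-k}\binom k{\lfloor k/2\rfloor},
$$
*with equality when $Y_1=\pm c$ with equal probabilities.*

*Proof.* First let $Y_1$ be bounded and nondegenerate, with law $F$, and put $dG=(1+\varepsilon y)\,dF$ for small $\varepsilon>0$. Then $D=\varepsilon\,\mathbb E|Y_1|/2$. The log-likelihood ratios are $\varepsilon Y_i+O(\varepsilon^2)$, so this pair has $M_n=1+\varepsilon\,\mathbb EW_n+O(\varepsilon^2)$, where $W_n$ is the waiting time.

Theorem 5.1 and (2.4) give, as $\varepsilon\to0$,
$$
\mathbb EW_n\ge\tfrac12\,\mathbb E|Y_1|\;\mathbb E\min\{\tau,n\}.
$$
Here $\tau$ refers to the symmetric simple walk, for which $\mathbb P(\tau>k)=2^{-k}\binom k{\lfloor k/2\rfloor}$. Approximation in $L^1$ removes the boundedness assumption. For $Y_1=\pm c$, equality follows from $\mathbb EW_{k+1}-\mathbb EW_k=\frac c2\,\mathbb P(W_k=0)=\frac c2\,\mathbb P(\tau>k)$. ∎

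## Appendix A. Proof of the comparison of beta integrals

We prove Lemma 4.1 by a monotone likelihood ratio argument in the variable $w$.

**Step 1: the densities.** Fix $\theta$, let $s=a+b$, and denote the common value in (4.2) by $\rho$. The intervals $J(\theta,w)$ are the upper level sets of $x^\theta(1-x)^{1-\theta}$. So $\Psi_n(\theta,\cdot)$ and $\Psi_n^*(\theta,\cdot)$ are distribution functions on $(0,1)$. Since $2s=\log\frac q{1-q}-\log\frac p{1-p}$, their densities satisfy
$$
\psi\propto\rho^n\,\frac{ds}{dw},\qquad \psi^*\propto\rho^n,
$$
with constants independent of $w$.

From (4.1),
$$
\coth a=\frac{p+q}w,\quad \coth b=\frac{2-p-q}w,\quad \sinh a=\frac w{2\sqrt{pq}},\quad \sinh b=\frac w{2\sqrt{(1-p)(1-q)}}.
$$
Adding the first two, and taking the geometric mean of the two sides of (4.2), we get
$$
\frac2w=\coth a+\coth b,\qquad \rho=\frac w2(\sinh a)^{-\theta}(\sinh b)^{\theta-1}. \tag{A.1}
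$$

With each sum running over the two terms $x=a$ and $x=b$, define
$$
A=\frac w2\sum\frac1x,\qquad B=\frac w2\sum\frac x{\sinh^2x},\qquad C=\frac w2\sum\frac{x^2\coth x}{\sinh^2x}.
$$
Let $\partial=s\,d/ds$ at fixed $\theta$, so that $\partial a=a$ and $\partial b=b$. Using (A.1) and $\theta a=(1-\theta)b=ab/s$, we find
$$
\partial\log w=B,\qquad \partial\log\rho=B-\frac1A,\qquad \partial\log B=B+1-\frac{2C}B.
$$
In particular, $w\,d/dw=B^{-1}\partial$ and $ds/dw=s/(wB)$. It follows that
$$
w\frac d{dw}\log\psi^*=n\Big(1-\frac1{AB}\Big),\qquad w\frac d{dw}\log\psi=n-2-\frac n{AB}+\frac{2C}{B^2}. \tag{A.2}
$$

Suppose one of these logarithmic derivatives is no larger at $\theta$ than at $\theta'$, for all $w$. Then the ratio of the corresponding densities is nonincreasing, and the distribution function at $\theta$ dominates that at $\theta'$. It therefore suffices to compare the right sides of (A.2) at fixed $w$. By symmetry, we take $\theta\le1/2$.

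**Step 2: $A$, $B$ and $C$ are nondecreasing in $\theta\in(0,1/2]$.** Fix $w$ and put $c=\coth a$. Then $\coth b=2/w-c$, and $c$ increases with $\theta$, reaching $1/w$ at $\theta=1/2$. Each of $A,B,C$ has the form $\frac w2\big(\eta(c)+\eta(2/w-c)\big)$, where $\eta$ is respectively
$$
\eta_1(c)=\frac1a,\qquad \eta_2(c)=(c^2-1)\,a,\qquad \eta_3(c)=(c^2-1)\,c\,a^2,\qquad a=\operatorname{arcoth}c.
$$
It suffices to show that these three functions are concave on $(1,\infty)$.

The derivative $\eta_1'(c)=(\sinh a/a)^2$ decreases in $c$. For the other two, use the expansions
$$
a=\sum_{k\ge1}\frac{c^{1-2k}}{2k-1},\qquad c\,a^2=\sum_{k\ge1}\Big(\frac1k\sum_{i=1}^k\frac1{2i-1}\Big)c^{1-2k}.
$$
Both sequences of coefficients are positive and decreasing. For any such sequence $(\gamma_k)$,
$$
(c^2-1)\sum_{k\ge1}\gamma_kc^{1-2k}=\gamma_1c-\sum_{k\ge1}(\gamma_k-\gamma_{k+1})\,c^{1-2k},
$$
and the right side is concave.

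**Step 3: $AC\le B$, with equality at $\theta=1/2$.** Multiplying $B$ by $1=\frac w2(\coth a+\coth b)$ and expanding gives
$$
B-AC=\frac{w^2}{4ab}\Big(\frac{a^2}{\sinh^2a}-\frac{b^2}{\sinh^2b}\Big)\big(b\coth b-a\coth a\big).
$$
This is nonnegative, because $x/\sinh x$ decreases and $x\coth x$ increases.

**Step 4: conclusion.** By Step 2, the first expression in (A.2) is largest at $\theta=1/2$. By Step 3, the second is at most $(n-2)\big(1-1/(AB)\big)$, with equality at $\theta=1/2$. For $n\ge2$, this bound is also largest at $\theta=1/2$. This proves (i).

The second expression in (A.2) has positive partial derivatives in $A$ and $C$. Its partial derivative in $B$ is
$$
\frac{n-4AC/B}{AB^2},
$$
which is nonnegative for $n\ge4$ by Step 3. By Step 2 and the chain rule, the expression is nondecreasing in $\theta\in(0,1/2]$. This proves (ii). ∎
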